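# REINFORCE with Learned Action Noise Solves LQR and LQG at a System-Independent, Minimax Optimal Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

We analyze a natural-gradient form of REINFORCE that learns its action noise covariance together with its feedback gain. From any initial policy, it solves a finite-horizon linear-quadratic problem to relative error $\varepsilon$ with $O(H^2m^2\max\{n,m\}/\varepsilon)$ trajectories plus a burn-in. Here $H$ is the horizon and $n,m$ are the state and action dimensions. The constant is absolute: the dynamics, costs, noise and initial policy enter only the burn-in, and only through a logarithm. A lower bound shows that the rate is optimal for learning from noisy returns. The guarantee extends to partially observed systems and to infinite-horizon control without a stabilizing initial controller.

## 1 Introduction

The poor sample efficiency of policy gradient (PG) methods is usually blamed on gradient variance. For the linear-quadratic regulator (LQR), Preiss et al. (2019) bounded the variance of REINFORCE (Williams, 1992) in terms of the problem parameters. Their experiments showed, however, that variance can be a poor predictor of learning speed. They asked what role the action noise plays, and whether an algorithm could adjust it to learn faster.

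Later work made the variance look worse. Han and Yang (2026) compute it exactly and show that it can grow exponentially with the horizon. Ziemann et al. (2022) prove that every gradient estimator is noisy on ill-conditioned systems, in some cases exponentially so in the dimension. Lee et al. (2026) obtain related lower bounds for partially observed (LQG) control.

Known upper bounds also degrade with conditioning. After the global convergence results of Fazel et al. (2018), Malik et al. (2020) and Hambly et al. (2021), PG methods reached the rate $\tilde O(1/\varepsilon)$ (Ju et al., 2025; Moghaddam et al., 2025a; Li and Xie, 2026). There are extensions to unstable initialization (Moghaddam et al., 2025b) and to output feedback (Furieri et al., 2020; Fallah et al., 2025). These bounds grow at least polynomially in quantities such as the initial cost, the system norms and inverse noise eigenvalues. So do the model-based bounds of Mania et al. (2019).

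We show that this dependence can be removed by learning the action noise. Our contributions are:

1. A sample complexity bound for REINFORCE, without a baseline or critic, whose leading term contains only dimensions (Theorem 1).
2. A matching lower bound for learners that see the trajectory and its total cost (Theorem 2).
3. An extension to infinite-horizon LQR and LQG. Apart from dimensions and accuracy, only the decay rates of the optimal controller and filter enter polynomially (Theorem 3).

The algorithm has familiar ingredients. It uses the natural policy gradient (Kakade, 2001) and an entropy bonus, which turns the objective into a KL divergence (Levine, 2018). Adapting a covariance toward an inverse Hessian is the principle of natural evolution strategies (Wierstra et al., 2014; Ye and Zhang, 2019). Giegrich et al. (2024) and Bhole et al. (2026) adapt the action covariance in linear-quadratic control, with system-dependent rates.

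Our analysis treats the algorithm as a potential-reduction interior-point method (Karmarkar, 1984). Its main lemma is the analogue, for feedback policies, of the Newton decrement bound of Nesterov and Nemirovskii (1994). Barrier-shaped exploration appears in Abernethy et al. (2008), and the Hessian geometry of natural PG in Müller and Montúfar (2022).

## 2 Problem setting

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|v\|_G^2=v^\top Gv$, and $X^+$ for the pseudoinverse. The letter $C$ and the symbols $O$, $\Omega$ and $\lesssim$ involve only absolute constants. Put $d=Hm$ and $\bar n=\max\{n,m\}$.

**Linear-quadratic systems.** States $s_t\in\mathbb R^n$ and actions $a_t\in\mathbb R^m$ satisfy
$$s_1=\epsilon^s_0,\qquad s_{t+1}=A_ts_t+B_ta_t+\epsilon^s_t ,$$
where the $\epsilon_t^s$ are independent centered Gaussians, possibly degenerate. The learner observes the trajectory and its total cost
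$$c=\sum_{t=1}^H\Big\|\Phi_t\begin{pmatrix}s_t\\a_t\end{pmatrix}+\zeta_t\Big\|^2. \tag{1}$$
The unobserved vector $(\zeta_t)_t$ is centered Gaussian and independent of all other noise. All matrices are unknown. The usual LQR cost has $\Phi_t=\operatorname{diag}(Q^{1/2},R^{1/2})$ and $\zeta=0$.

**Policies.** A policy $\theta=(K_t,S_t)_{t\le H}$ plays
$$a_t=K_ts_t+S_t\delta_t,\qquad \delta_t\sim\mathcal N(0,I_m). \tag{2}$$
Its action covariance is $\Sigma_t=S_tS_t^\top\succ0$, and its expected cost is $J(\theta)$. We write $J(K,0)$ for the cost with the action noise removed, and $J^\star$ for the optimal cost.

The Riccati recursion gives gains $K_t^\star$ and curvatures $G_t^\star$ such that every policy, with or without action noise, satisfies
$$J(\theta)-J^\star=\sum_t\mathbb E_\theta\|a_t-K_t^\star s_t\|^2_{G_t^\star}. \tag{3}$$
We assume only that $J^\star>0$ and $G_t^\star\succ0$. The latter holds whenever $R\succ0$.

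**Partial observation.** Finite-horizon LQG is a special case. Given outputs $y_t\in\mathbb R^{n_y}$, let $s_t=(y_1,a_1,\dots,a_{t-1},y_t)$, padded with zeros to length $n=H(n_y+m)$.

To verify this, let $\tilde y$ be the outputs that the same noise would produce under zero actions. Then $\tilde y_1,\dots,\tilde y_t$ are linear functions of $s_t$. Hence $y_{t+1}$ is linear in $(s_t,a_t)$ plus an innovation of $\tilde y$. The hidden states are linear in $(s_H,a_H)$ plus a Gaussian vector independent of $\tilde y$, so the cost has the form (1).

**Policy gradient algorithm.** We take natural gradient steps on the potential
$$2d\log J(\theta)-\operatorname{Ent}(\theta),\qquad \operatorname{Ent}(\theta)=\sum_t\log\det\Sigma_t. \tag{4}$$

> **Algorithm 1.** The inputs are a policy $\theta_0$, a trajectory budget $T$ and a base batch size $N$. Set $\bar k=\lfloor T/(4N)\rfloor$ and
> $$N_k=N+\Big\lfloor \tfrac{T}{2000}\big(\tfrac{499}{500}\big)^{\bar k-1-k}\Big\rfloor .$$
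> For $k=0,\dots,\bar k-1$:
>
> 1. From $N_k$ trajectories of $\theta_k$, compute $\hat J=\operatorname{avg}(c)$ and $\hat X_t=\operatorname{avg}(s_ts_t^\top)$.
> 2. From $N_k$ further trajectories, compute
> $$\hat g_t^U=\frac{2d}{\hat J}\operatorname{avg}(c\,\delta_ts_t^\top)\hat X_t^+,\qquad \hat g_t^V=\frac{d}{\hat J}\operatorname{avg}\big(c\,(\delta_t\delta_t^\top-I)\big)-I .$$
> 3. Set $\hat\gamma^2=\sum_t\big(\|\hat g^U_t\hat X_t^{1/2}\|_F^2+2\|\hat g^V_t\|_F^2\big)$ and $\alpha=1/(24(1+\hat\gamma))$.
> 4. Update $(K_t,S_t)\leftarrow\big(K_t-\alpha S_t\hat g_t^U,\ S_t(I-\alpha\hat g_t^V)\big)$.
>
> Return the final gains $\hat K$.

The algorithm uses $2\sum_kN_k\le T$ trajectories. The quantity $c\,\delta_ts_t^\top$ is the plain REINFORCE estimate of $\nabla_{K_t}J$, multiplied by $S_t^\top$.

## 3 Main result: Sample complexity bounds for REINFORCE

The problem instance enters our bound through one number:
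$$\kappa=\max\Big\{3,\ \frac{J(\theta_0)}{J^\star},\ \frac{J^\star}{d\,\min_t\lambda_{\min}(G_t^\star\Sigma_{t}(\theta_0))}\Big\}.$$
It is large if the initial policy is costly or explores too little in some direction.

**Theorem 1.** *There is an absolute constant $C$ for which the following holds. Suppose $T\ge2$,*
$$N\ge Cd^3\bar n\log^4T,\qquad T\ge CN(d\log\kappa+\log T),$$
*and let $\omega=d^3\bar n\log^4T/N$. For each $\beta\in[1/T,1/2]$, with probability at least $1-\beta$:*

*(a) The output of Algorithm 1 satisfies*
$$\frac{J(\hat K,0)-J^\star}{J^\star}\le O\Big(\frac{H^2m^2\bar n\,\log^4(2/\beta)}{T}\Big).$$

*(b) Every iterate satisfies $J(\theta_k)\le8\kappa^{O(\omega)}J(\theta_0)$. After the first $O(d\log\kappa)$ iterations, $J(\theta_k)\le4J^\star$.*

*Proof sketch.*

1. Express the summed advantages as a quadratic form in the whitened trajectory. Its standard deviation is the Fisher norm of the gradient.
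2. Bound the symmetrized KL divergence to an optimal noisy policy by the gradient norm times the covariance mismatch. The divergence also controls that mismatch, so the mismatch cancels.
3. Prove smoothness and a variance bound in the same norm.
4. Show that the potential falls by a constant per iteration until it is near its minimum, and then contracts geometrically.

Appendix A contains the full proof.

The smallest permitted $N$ requires no knowledge of the instance. With that choice, relative error $\varepsilon$ at constant confidence takes
$$O\big(H^2m^2\bar n/\varepsilon\big)+\tilde O\big(H^4m^4\bar n\log\kappa\big)$$
trajectories, where $\tilde O$ hides powers of $\log T$. Multiplying $N$ by $\log\kappa$ changes the burn-in factor to $\log^2\kappa$. In return, no executed policy costs more than a constant times the initial one.

A lower bound must limit the cost of training, since arbitrarily large actions can overwhelm the noise. Consider the family with i.i.d. states $s_t\sim\mathcal N(0,I_n)$ and
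$$c=\sum_t\|a_t-\Theta_ts_t\|^2+\|\zeta\|^2,\qquad\zeta\sim\mathcal N(0,I_8/8),\qquad\sum_t\|\Theta_t\|_F^2\le1. \tag{5}$$
Every member has $J^\star=1$.

**Theorem 2.** *Suppose a learner uses at most $T$ trajectories and has expected total training cost at most $bTJ^\star$ on every instance (5). If each trajectory is generated by an adaptively chosen policy of the form (2), then its output $\hat K$ satisfies*
$$\sup_\Theta\ \mathbb E\,\frac{J(\hat K,0)-J^\star}{J^\star}\ge\Omega\Big(\min\Big\{1,\frac{H^2m^2n}{bT}\Big\}\Big).$$
*For arbitrary adaptive actions, the bound holds with an extra factor $n/(n+\log(HT))$.*

The proof is in Appendix B. On this family, $K=0$ and $\Sigma_t=I/d$ give $\kappa=3$, so Theorem 1 bounds the cost of every iterate by a constant. To obtain bounds in expectation, stop if $\sum_t(\|K_t\|_F^2+\operatorname{tr}\Sigma_t)$ exceeds a suitable constant, project the output onto the unit ball, and integrate (a) over $\beta$. For $m\le n$ and $T$ beyond the burn-in, the upper and lower bounds then agree up to a constant.

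**Infinite horizon.** Consider the time-invariant plant
$$x_{t+1}=Ax_t+Ba_t+\epsilon^x_t,\qquad y_t=C_yx_t+\epsilon_t^y,$$
with independent white Gaussian noises and stage cost $\|x_t\|_Q^2+\|a_t\|_R^2$. Let $P$ be the stabilizing Riccati solution, $K_\infty$ the optimal gain and $j^\star$ the optimal average cost. Let $L$ and $\Sigma_e$ be the steady-state Kalman filter gain and innovation covariance. Put
$$F=A+BK_\infty,\qquad F_o=(I-LC_y)A .$$
As in Lee et al. (2026), $x_1$ is centered Gaussian with the steady-state prediction covariance.

Let $\Lambda\ge2$ bound the plant dimensions, $j^\star$, $1/j^\star$, and the norms of $A,B,C_y,P,L,Q^{\pm1},R^{\pm1},\Sigma_e^{\pm1}$. Suppose that $\|F^i\|,\|F_o^i\|\le\Lambda\rho^i$ for all $i\ge0$, where $0<\rho<1$. For $\varepsilon\in(0,1)$, set
$$h=\Big\lceil\frac{C}{1-\rho}\log\frac{\Lambda}{\varepsilon(1-\rho)}\Big\rceil,\qquad H=4h .$$

Run Algorithm 1 from $K_t=0$, $S_t=I$, with the history as state. Let $z_t=(y_t,a_{t-1},\dots,y_{t-h+1},a_{t-h})$. Using $N$ more trajectories of the final policy, regress $\hat K_ts_t$ on $z_t$ by least squares to obtain $M_t$. Let $\hat M$ be the average of $M_t$ over $2h<t\le3h$.

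For LQR we have $y_t=x_t$ and $L=I$. In that case take $s_t=z_t=x_t$, so that $\hat M$ is a static gain.

**Theorem 3.** *For a sufficiently large absolute $C$, this procedure can be run with*
$$O\big(H^2m^2\bar n/\varepsilon\big)+\tilde O\big(H^5m^4\bar n\big)$$
*trajectories so that, with probability at least $0.9$, the controller $a_t=\hat Mz_t$ is internally stabilizing and has average cost at most $(1+\varepsilon)j^\star$. Here $n$ is the dimension of $s_t$, and $\tilde O$ hides powers of $\log(\Lambda/(\varepsilon(1-\rho)))$.*

The proof is in Appendix C.

## 4 Effects of the problem parameters

**Effect of the action noise.** Lemma 4 below shows that, as the potential approaches its minimum,
$$\Sigma_t\to\frac{J^\star}{Hm}(G_t^\star)^{-1}.$$
This noise spends the same cost in every action direction, and in total it exactly doubles the optimal cost. The algorithm reaches its rate without annealing the noise to zero.

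Tuning a scalar noise level does not control the variance in the same way. Take $H=n=1$, $m=2$, $s\sim\mathcal N(0,1)$ and
$$c=\lambda a_{(1)}^2+(a_{(2)}-s)^2+s^2 .$$
At $K=0$ and $\Sigma=\sigma^2I$, the REINFORCE estimate $c\,\delta_{(2)}s/\sigma$ has mean $-2$. Since $c^2\ge4\lambda\sigma^2\delta_{(1)}^2s^2$, its second moment is at least $12\lambda$ for every $\sigma$.

**Effect of stability and control authority.** Consider LQR in which $\Lambda\ge2$ bounds $\bar n$, $1/J^\star$, and the norms of $A,B,Q,R^{\pm1}$ and the noise covariances. The initial policy $K=0$, $\Sigma_t=I$ costs at most $\Lambda^{O(H)}$, and $G_t^\star\succeq R$. Thus $\log\kappa=O(H\log\Lambda)$, and the sample complexity is polynomial even when the initial gradient variance is exponential in $H$. Theorem 1 needs no controllability or observability bound.

**Relation to hardness results.** Ziemann et al. (2022) measure gradient error in fixed coordinates under an input energy budget. Lee et al. (2026) measure absolute excess cost under a given exploration policy. Our results are consistent with both. We measure cost relative to $J^\star$ and let the learner shape its exploration.

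## 5 Discussion

Gradient variance predicts sample complexity once it is measured in the Fisher norm and the action noise is matched to the cost curvature. REINFORCE can find this noise by itself. The resulting rate does not depend on the system.

Several limitations remain. We assume Gaussian noise and episodic resets, and an unstable initial policy is still expensive to execute. Finite-horizon gains are time-varying, and stationary controllers require the extra step in Theorem 3. We do not claim that the burn-in or the infinite-horizon rate is tight. Theorem 2 concerns noisy total costs, so a learner with exact per-step costs may achieve a better dimension factor (compare Tu and Recht, 2019). We have not optimized constants or run experiments.

## A Proof of Theorem 1

### A.1 Local coordinates

Fix $\theta=(K,S)$. Write $J=J(\theta)$ and $X_t=\mathbb E_\theta[s_ts_t^\top]$. Express each $\epsilon_t^s$ as a linear image of a standard Gaussian vector $\xi_t$.

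Whichever policy generates the actions, define $\delta_t=S_t^{-1}(a_t-K_ts_t)$ and
$$x=(\xi_0,\delta_1,\xi_1,\delta_2,\dots,\xi_{H-1},\delta_H).$$
The trajectory is a fixed linear function of $x$, and $s_t$ depends only on the blocks before $\delta_t$. Under $\theta$, $x$ is standard Gaussian. Under another policy $\theta'$, it is centered Gaussian, with a covariance that we denote by $\Gamma(\theta')$.

A direction is $u=(U_t,V_t)_t$, with $U_t\in\mathbb R^{m\times n}$ and $V_t\in\mathbb R^{m\times m}$ symmetric. Define
$$\theta\oplus u=(K_t+S_tU_t,\ S_t(I+V_t))_t,\qquad \psi_u=\sum_t\big(\delta_t^\top U_ts_t+\delta_t^\top V_t\delta_t-\operatorname{tr}V_t\big).$$
The function $\psi_u$ is the score in direction $u$.

Let $\mathbf Ux$ and $\mathbf Vx$ have blocks $U_ts_t$ and $V_t\delta_t$, respectively, in the position of $\delta_t$, and zeros elsewhere. Then $\mathbf U$ is strictly block lower triangular and $\mathbf V$ is block diagonal. With $W_u=\frac12(\mathbf U+\mathbf U^\top)+\mathbf V$, we have $\psi_u=x^\top W_ux-\operatorname{tr}W_u$. The Fisher inner product and its seminorm are
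$$\langle u,v\rangle=\mathbb E_\theta[\psi_u\psi_v]=2\operatorname{tr}(W_uW_v),$$
$$|u|^2=\|\mathbf U\|_F^2+2\|\mathbf V\|_F^2=\sum_t\big(\|U_tX_t^{1/2}\|_F^2+2\|V_t\|_F^2\big).$$

The state-action value of $\theta$ at time $t$ is a quadratic form in $(s_t,\delta_t)$ plus a constant. Subtracting its mean over $\delta_t$ gives the advantage, which therefore has the form of one summand of $\psi_u$. So the advantages sum to $\psi_w$ for some direction $w=(w_t^U,w_t^V)_t$.

Telescoping the value functions gives the performance difference identity (Kakade and Langford, 2002):
$$J(\theta')-J=\mathbb E_{\theta'}\psi_w=\operatorname{tr}\big(W_w(\Gamma(\theta')-I)\big). \tag{6}$$
This also holds when $\theta'$ has no action noise.

The $t$-th summand of $\psi_u$ has mean zero given the history through $s_t$. Its correlation with $c$ therefore equals its correlation with the $t$-th advantage (Sutton et al., 1999). Summing over $t$,
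$$\mathbb E_\theta[c\,\psi_u]=\langle w,u\rangle. \tag{7}$$

Finally, let $\iota=(0,I)_t$, so that $|\iota|^2=2d$. Define
$$\tau=\frac J{2d},\qquad g=\frac w\tau-\iota,\qquad\gamma=|g| .$$
The direction $g$ is the natural gradient of (4).

### A.2 Bounding the potential by its gradient

Let $\theta^\tau$ have gains $K_t^\star$ and covariances $\tau(G_t^\star)^{-1}$. By (3), $J(\theta^\tau)=J^\star+d\tau$. Put $\tau^\star=J^\star/d$, $\theta^\star=\theta^{\tau^\star}$ and
$$\Delta(\theta)=2d\log\frac{J}{2J^\star}-\operatorname{Ent}(\theta)+\operatorname{Ent}(\theta^\star).$$
This is (4) up to a constant. The definition of $\kappa$ gives $\Delta(\theta_0)\le3d\log\kappa$.

Let $D=2\,\mathrm{KL}(\theta\,\|\,\theta^\tau)$, where the divergence is between the laws of $x$. Let $y=1-\tau^\star/\tau$.

**Lemma 4.** *We have $\Delta(\theta)=D+d\,(-\log(1-y)-y)$, and both terms are nonnegative. If $\Delta(\theta)\le1/8$, then $J\le4J^\star$ and*
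$$J(K,0)-J^\star\le\sum_t\mathbb E_\theta\|(K_t-K_t^\star)s_t\|_{G_t^\star}^2\le2\tau^\star\Delta(\theta). \tag{8}$$

*Proof.* The chain rule for KL gives
$$D=\frac1\tau\sum_t\mathbb E_\theta\|(K_t-K_t^\star)s_t\|_{G_t^\star}^2+\sum_t\Big(\operatorname{tr}\frac{G_t^\star\Sigma_t}\tau-m-\log\det\frac{G_t^\star\Sigma_t}\tau\Big).$$
The second sum is nonnegative. By (3), this expression equals
$$D=\frac{J-J(\theta^\tau)}\tau-\operatorname{Ent}(\theta)+\operatorname{Ent}(\theta^\tau). \tag{9}$$
The decomposition follows by substituting
$$J-J(\theta^\tau)=\tau dy,\qquad \operatorname{Ent}(\theta^\tau)=\operatorname{Ent}(\theta^\star)-d\log(1-y),\qquad \frac{J}{2J^\star}=\frac1{1-y}.$$

If $\Delta\le1/8$, then $y\le1/2$. Hence $\tau\le2\tau^\star$ and $J\le4J^\star$, and the middle term of (8) is at most $\tau D\le2\tau^\star\Delta$. The first inequality in (8) follows from (3), because removing the action noise decreases each state covariance. ∎

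**Lemma 5.** *If $\gamma\le1/4$, then $\Delta(\theta)\le2\gamma^2$.*

*Proof.* Let $\Gamma=\Gamma(\theta^\tau)\succ0$ have eigenvalues $\mu_i$, and put $r=\|\Gamma-I\|_F$. Comparing the action densities gives
$$2\,\mathrm{KL}(\theta^\tau\|\theta)=\mathbb E_{\theta^\tau}\psi_\iota+\operatorname{Ent}(\theta)-\operatorname{Ent}(\theta^\tau).$$
Add (9) and apply (6). Since the two laws of $x$ are $\mathcal N(0,I)$ and $\mathcal N(0,\Gamma)$,
$$\sum_i\frac{(\mu_i-1)^2}{\mu_i}=D+2\,\mathrm{KL}(\theta^\tau\|\theta)=-\mathbb E_{\theta^\tau}\psi_g=-\operatorname{tr}\big(W_g(\Gamma-I)\big)\le\frac{\gamma r}{\sqrt2}.$$
Each $\mu_i$ is at most $1+r$, so the left side is at least $r^2/(1+r)$. It follows that
$$r\le\frac{\gamma}{\sqrt2-\gamma}\le0.86\gamma,\qquad D\le\frac{\gamma r}{\sqrt2}\le0.61\gamma^2 .$$

Apply (6) again, using $W_w=\tau(W_\iota+W_g)$ and $\|W_\iota\|_F=\sqrt d$:
$$d|y|=\frac{|J-J(\theta^\tau)|}\tau\le\Big(\sqrt d+\frac\gamma{\sqrt2}\Big)r\le1.02\sqrt d\,\gamma .$$
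In particular $|y|\le1/2$, so $-\log(1-y)-y\le y^2$. Lemma 4 now gives $\Delta\le0.61\gamma^2+1.05\gamma^2$. ∎

### A.3 Bounding the effect of a step

**Lemma 6.** *Let $\ell=|u|\le1/4$ and $\theta'=\theta\oplus u$. Then $\Gamma(\theta')\preceq2I$, and*
$$\frac{J(\theta')-J}\tau\le\langle g+\iota,u\rangle+5(1+\gamma)\ell^2,\qquad\Delta(\theta')-\Delta(\theta)\le\langle g,u\rangle+6(1+\gamma)\ell^2 .$$

*Proof.* Under $\theta'$ we have $x=\mathbf Ux+(I+\mathbf V)x'$, with $x'$ standard Gaussian. Thus $x=(I+Y)x'$, where
$$Y=(I-\mathbf U)^{-1}(\mathbf U+\mathbf V),\qquad\|Y\|_F\le\frac\ell{1-\ell}\le\frac{4\ell}3 .$$
This gives $\|\Gamma(\theta')\|\le16/9$. Since $Y=\mathbf U+\mathbf V+\mathbf UY$,
$$\Gamma(\theta')-I=2W_u+\big(\mathbf UY+Y^\top\mathbf U^\top+YY^\top\big).$$
The term in parentheses has nuclear norm at most $(8/3+16/9)\ell^2\le5\ell^2$. Also $\|W_w\|\le\tau(1+\gamma)$. The first inequality now follows from (6).

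Since $\|V_t\|\le1/2$, the new covariances are positive definite. Using $\log(1+v)\ge v-v^2$ for $|v|\le1/2$,
$$\operatorname{Ent}(\theta')-\operatorname{Ent}(\theta)=2\sum_t\log\det(I+V_t)\ge\langle\iota,u\rangle-\ell^2 .$$
Combine this with $2d\log(J(\theta')/J)\le(J(\theta')-J)/\tau$ to obtain the second inequality. ∎

### A.4 Bounding the estimation error

We use two standard facts.

- **Hypercontractivity** (Janson, 1997, Theorem 5.10). A polynomial $f$ of degree at most $q$ in Gaussian variables satisfies $\|f\|_{L^p}\le(p-1)^{q/2}\|f\|_{L^2}$ for $p\ge2$. Minkowski's inequality extends this to vectors of polynomials. For $q\le4$, Markov's inequality then gives $\|f\|\lesssim\log^2(2/\beta)\,(\mathbb E\|f\|^2)^{1/2}$ with probability at least $1-\beta$.
- **Gaussian matrices** (Davidson and Szarek, 2001, Theorem II.13). For $N'\ge n$, the singular values of a standard Gaussian $N'\times n$ matrix lie within $\sqrt n+v$ of $\sqrt{N'}$ with probability at least $1-2e^{-v^2/2}$.

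**Lemma 7.** *Let $\beta\le1/2$, and run steps 1 and 2 with batch size $N'$. Put $\sigma^2=d\bar n\log^4(2/\beta)/N'$. If $\sigma$ is below a small absolute constant, then with probability at least $1-\beta$,*
$$\tfrac12X_t\preceq\hat X_t\preceq2X_t\ \text{ for all }t,\qquad|\hat g-g|\le\eta, \tag{10}$$
*where $\eta=Cd\sigma$.*

*Proof.* The cost is a positive semidefinite quadratic form in a centered Gaussian vector, so $\operatorname{Var}(c)\le2J^2$. By (7), $|w|\le\sqrt2J$.

From the second batch, define the direction
$$\tilde w=\Big(\operatorname{avg}(c\,\delta_ts_t^\top)X_t^+,\ \tfrac12\operatorname{avg}\big(c(\delta_t\delta_t^\top-I)\big)\Big)_t .$$
Since $s_t$ lies in the range of $X_t$, we have $\langle\tilde w,u\rangle=\operatorname{avg}(c\psi_u)$. Its mean is $\langle w,u\rangle$ by (7).

Modulo null directions, there is an orthonormal basis $(u_i)$ with at most $2d\bar n$ elements. Cauchy–Schwarz and hypercontractivity give
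$$\mathbb E|\tilde w-w|^2\le\frac1{N'}\sum_i\|c\|_{L^4}^2\|\psi_{u_i}\|_{L^4}^2\lesssim\frac{d\bar nJ^2}{N'} .$$

Apply the hypercontractive tail bound to $\tilde w-w$ and to $\hat J-J$. Apply the Gaussian matrix bound on the range of each $X_t$, with a union bound over $t$. With probability at least $1-\beta$,
$$|\tilde w-w|\lesssim\sigma J,\qquad|\hat J-J|\lesssim\sigma J,\qquad(1-C\sigma)X_t\preceq\hat X_t\preceq(1+C\sigma)X_t .$$
On this event, $X_t^{1/2}\hat X_t^+X_t^{1/2}$ is within $O(\sigma)$ of the identity on the range of $X_t$. Replacing $X_t^+$ by $\hat X_t^+$ therefore moves $\tilde w$ by $O(\sigma|\tilde w|)=O(\sigma J)$. Call the result $\hat w$. Then
$$|\hat g-g|=2d\,\big|\hat w/\hat J-w/J\big|\lesssim d\sigma. \qquad∎$$

### A.5 Bounding one iteration

**Lemma 8.** *Suppose (10) holds with $\eta\le1/20$, and let $\theta'=(K',S')$ be the next iterate. Then*
$$\Delta(\theta')\le\Delta(\theta)-\tfrac1{240}\min\{\Delta(\theta),\tfrac18\}+\tfrac1{24}\eta^2, \tag{11}$$
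$$J(K',0)\le J(K,0)+\frac{\eta^2J}{24d},\qquad J(\theta')\le\max\{J,\ 8J(K,0)\}. \tag{12}$$

*Proof.* The step is $u=-\alpha\hat g$. By (10), $\hat\gamma$ is within a factor $\sqrt2$ of $|\hat g|$, so $1+\hat\gamma$ is within a factor 2 of $1+\gamma$. Hence
$$\tfrac1{48}\le\alpha(1+\gamma)\le\tfrac1{12},\qquad|u|\le\tfrac1{12}.$$
It follows that
$$\langle g,u\rangle+6(1+\gamma)|u|^2\le-\alpha\langle g,\hat g\rangle+\frac\alpha2|\hat g|^2\le\frac\alpha2(\eta^2-\gamma^2). \tag{13}$$
We also have $\gamma^2/(1+\gamma)\ge\frac25\min\{\Delta,\frac18\}$. This is immediate for $\gamma\ge1/4$, and follows from Lemma 5 otherwise. Lemma 6 now gives (11).

Under $(K',0)$ we have $\delta_t=U_ts_t$, and under $(K,0)$ we have $\delta_t=0$. Subtracting the two instances of (6),
$$J(K',0)-J(K,0)=\sum_t\mathbb E_{(K',0)}\big[(U_ts_t)^\top w_t^Us_t+(U_ts_t)^\top w_t^VU_ts_t\big].$$
Here $w_t^U=\tau g_t^U$ and $w_t^V\preceq\tau(1+\gamma)I$. Completing the square as in (13) bounds the integrand by $\frac{\alpha\tau}2\|(\hat g_t^U-g_t^U)s_t\|^2$. The state covariance under $(K',0)$ is at most that under $\theta'$, which is at most $2X_t$ by Lemma 6. The sum is thus at most $\alpha\tau\eta^2$, which proves the first part of (12).

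For the second part, $\Gamma(\theta')\preceq2I$ implies $J(\theta')\le2J$. This suffices when $J<4J(K,0)$.

Suppose instead that $J\ge4J(K,0)$. Identity (6) gives $\sum_t\operatorname{tr}w_t^V=J-J(K,0)\ge3J/4$, and therefore $\langle\iota,g\rangle\ge d$. By Lemma 6 and (13),
$$\frac{J(\theta')-J}\tau\le\frac{\alpha\eta^2}2-\alpha\langle\iota,\hat g\rangle\le\alpha\Big(\frac{\eta^2}2-d+\sqrt{2d}\,\eta\Big)<0. \qquad∎$$

### A.6 Combining bounds

At iteration $k$, put $j=\bar k-1-k$ and apply Lemma 7, conditionally on the past, with failure probability $\beta/(2(j+1)^2)$. With probability at least $1-\beta$, (10) holds at every iteration, with
$$\eta_k^2\lesssim\frac{d^3\bar n\log^4(4(j+1)^2/\beta)}{N_k}\lesssim\omega .$$
For large enough $C$ in the theorem, $\eta_k\le1/20$.

By (11), $\Delta$ falls by at least $1/2400$ per iteration while it exceeds $1/8$. Once it is at most $1/8$, it stays so. This happens by iteration $k_1=\lceil7200\,d\log\kappa\rceil$, and Lemma 4 gives $J(\theta_k)\le4J^\star$ for $k\ge k_1$.

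The hypothesis on $T$ gives $\bar k-k_1\ge240\log T$. Unroll (11) from $k_1$, using $N_k\ge\frac T{2000}(499/500)^j$:
$$\Delta(\theta_{\bar k})\lesssim\frac1T+\frac{d^3\bar n}T\sum_{j\ge0}\Big(\frac{239}{240}\cdot\frac{500}{499}\Big)^j\log^4\frac{4(j+1)^2}\beta\lesssim\frac{d^3\bar n\log^4(2/\beta)}T. \tag{14}$$
Together with (8) and $\tau^\star=J^\star/d$, this proves (a).

Let $\bar J_k$ be the maximum of $J(\theta_0)$ and the costs of $\theta_0,\dots,\theta_k$ with their action noise removed. Induction using (12) gives
$$J(\theta_k)\le8\bar J_k,\qquad\bar J_{k+1}\le\Big(1+\frac{\eta_k^2}{3d}\Big)\bar J_k .$$
For $k\le k_1$, it follows that $\bar J_k\le e^{O(k_1\omega/d)}J(\theta_0)=\kappa^{O(\omega)}J(\theta_0)$. Later iterates cost at most $4J^\star\le4J(\theta_0)$. This proves (b). ∎

## B Proof of Theorem 2

We use the van Trees argument (Gill and Levit, 1995). The instances are in the spirit of the noisy quadratics of Shamir (2013).

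On the family (5), the relative error equals $\|\hat K-\Theta\|_F^2$, where the blocks are stacked over $t$. Give the $dn$ entries of $\Theta$ independent densities $v\mapsto v_0^{-1}\cos^2(\pi v/(2v_0))$ on $[-v_0,v_0]$, with $v_0=(dn)^{-1/2}$. This prior is supported on the family, and its Fisher information has trace $\pi^2(dn)^2$. Let $\mathcal R$ be the Bayes risk. We may assume that it is finite.

The variable $\|\zeta\|^2$ has density $f(v)\propto v^3e^{-4v}\mathbf 1_{v>0}$, which is continuously differentiable on $\mathbb R$. Its score $f'/f=3/v-4$ has mean 0 and variance 8.

Let $\mu_k=\sum_t\|a_t-\Theta_ts_t\|^2$ in episode $k$. If the learner stops early, append dummy observations with $\mu_k=0$. Given the states and the learner's random seed, the actions are functions of earlier costs. The joint density of $\Theta$ and the costs is then
$$p=\operatorname{prior}(\Theta)\prod_{k\le T}f(c_k-\mu_k(\Theta)).$$
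The scores of the factors are orthogonal, because the cost noise is fresh in each episode. Hence
$$\mathbb E\|\nabla_\Theta\log p\|_F^2=\pi^2(dn)^2+8\sum_k\mathbb E\|\nabla_\Theta\mu_k\|_F^2,$$
where
$$\|\nabla_\Theta\mu_k\|_F^2=4\sum_t\|a_t-\Theta_ts_t\|^2\|s_t\|^2 .$$

For a policy of the form (2), conditionally on $\Theta$ and the past,
$$\mathbb E\big[\|a_t-\Theta_ts_t\|^2\|s_t\|^2\big]=(n+2)\|K_t-\Theta_t\|_F^2+n\operatorname{tr}\Sigma_t\le(n+2)\,\mathbb E\|a_t-\Theta_ts_t\|^2 .$$
Since $\sum_k\mathbb E\mu_k\le bT$, the total information is at most $\pi^2(dn)^2+32(n+2)bT$.

The prior vanishes on the boundary of its support. Integrating by parts in each entry of $\Theta$ therefore gives
$$\mathbb E\operatorname{tr}\big((\hat K-\Theta)^\top\nabla_\Theta\log p\big)=dn .$$
By Cauchy–Schwarz,
$$\mathcal R\ge\frac{(dn)^2}{\pi^2(dn)^2+32(n+2)bT}.$$
This proves the first claim.

For arbitrary actions, condition on the event that all $HT$ states satisfy $\|s_t\|^2\le n_+:=2n+3\log(2HT)$. This event is independent of $\Theta$. It has probability at least $1/2$, by the tail bound $\Pr(\chi_n^2>2n+3v)\le e^{-v}$.

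On this event $\|\nabla_\Theta\mu_k\|_F^2\le4n_+\mu_k$, and the conditional training cost is at most $2bT$. The same argument gives
$$\mathcal R\ge\frac12\cdot\frac{(dn)^2}{\pi^2(dn)^2+64n_+bT}. \qquad∎$$

## C Proof of Theorem 3

Here $\operatorname{poly}$ denotes a quantity bounded by $(\Lambda h)^{O(1)}$, and $\vartheta$ denotes one bounded by $\operatorname{poly}\cdot\rho^h$. Taking $C$ large in the definition of $h$ makes each $\vartheta$ below smaller than $\varepsilon(\Lambda h)^{-C'}$, for any prescribed absolute $C'$.

The filter estimate $\hat x_t=\mathbb E[x_t\mid s_t]$ obeys
$$\hat x_{t+1}=A\hat x_t+Ba_t+Le_{t+1}=F_o\hat x_t+(I-LC_y)Ba_t+Ly_{t+1}, \tag{15}$$
with $\hat x_0=0$, $a_0=0$ and i.i.d. innovations $e_t\sim\mathcal N(0,\Sigma_e)$.

Let $P_t$ and $K_t^\circ$ be the finite-horizon Riccati matrices and gains, with $P_{H+1}=0$. By the separation principle, (3) holds with $K_t^\star s_t=K_t^\circ\hat x_t$ and $G_t^\star=R+B^\top P_{t+1}B$. Put $G=R+B^\top PB$.

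### C.1 Comparing with the stationary problem

Let $F_t=A+BK_t^\circ$. The optimality conditions for $K_\infty$ and $K_t^\circ$ give
$$P=Q+K_\infty^\top RK_t^\circ+F^\top PF_t,\qquad P_t=Q+K_\infty^\top RK_t^\circ+F^\top P_{t+1}F_t .$$
Subtracting and iterating,
$$P-P_t=(F^\top)^{H+1-t}PF_H\cdots F_t .$$
We have $F_H=A$ and $(F_{H-1}\cdots F_t)^\top Q(F_{H-1}\cdots F_t)\preceq P_t\preceq P$. So the product of the $F_i$ has norm at most $\Lambda^2$. For $t\le3h$, it follows that
$$\|P-P_t\|+\|K_\infty-K_t^\circ\|+\|G-G_t^\star\|+\|G^{-1}-(G_t^\star)^{-1}\|\le\vartheta. \tag{16}$$

Since $J^\star=\sum_{t\le H}\big(j^\star-\operatorname{tr}((P-P_t)L\Sigma_eL^\top)\big)$ and each summand is nonnegative, we obtain $Hj^\star/4\le J^\star\le Hj^\star$. Thus $\tau^\star$ and $1/\tau^\star$ are at most $\operatorname{poly}$. Also $J(\theta_0)\le\Lambda^{O(H)}$, so $\log\kappa=O(H\log\Lambda)$.

Let $\chi_t=(\hat x_t,z_t)$, padding early windows with zeros, and write $a_t=K_\infty\hat x_t+v_t$. Then
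$$\chi_{t+1}=\mathbf F\chi_t+\mathbf Bv_t+\mathbf Le_{t+1}$$
for fixed matrices of norm at most $\operatorname{poly}$. In the free response, $\hat x$ evolves by $F$ and the initial window is shifted out after $h$ steps. Therefore
$$\|\mathbf F^i\|\le\operatorname{poly}\cdot\rho^{\max\{i-h,0\}}. \tag{17}$$

Let $Z_t$ be the covariance of $\chi_t$ under $\theta^\star$, and let
$$Z=\sum_{i\ge0}\mathbf F^i\big(\tau^\star\mathbf BG^{-1}\mathbf B^\top+\mathbf L\Sigma_e\mathbf L^\top\big)(\mathbf F^i)^\top .$$
The identity $J(\theta^\star)=2J^\star$ and the bounds on $Q^{-1},R^{-1}$ give $\|Z_t\|\le\operatorname{poly}$. By (16), for $t\le3h$, the matrix $Z_{t+1}-Z$ differs from $\mathbf F(Z_t-Z)\mathbf F^\top$ by at most $\vartheta$ in norm. With (17), this yields
$$\|Z_t-Z\|\le\vartheta\qquad(2h<t\le3h). \tag{18}$$

For these $t$, we also have $\operatorname{Cov}_{\theta^\star}(z_t)\succeq I/\operatorname{poly}$. In LQR this follows from $\operatorname{Cov}(x_t)\succeq\Sigma_e$. In LQG, condition on $s_{t-h}$. Running the stable filter (15) recovers the innovations and action noises in the window as an affine function of $z_t$. The matrix of this function is square and has norm at most $\operatorname{poly}$. The recovered noises have covariance at least $I/\operatorname{poly}$, which gives the claim.

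Define
$$q(M)=\mathbb E_{(\hat x,z)\sim\mathcal N(0,Z)}\|Mz-K_\infty\hat x\|_G^2,\qquad q_t(M)=\mathbb E_{\theta^\star}\|Mz_t-K_t^\circ\hat x_t\|_{G_t^\star}^2 .$$
The covariance lower bound gives $\|M\|^2\le\operatorname{poly}\cdot(1+q_t(M))$. Equations (16) and (18) give $|q(M)-q_t(M)|\le\vartheta(1+\|M\|^2)$. Hence
$$q(M)\le2q_t(M)+\vartheta\qquad(2h<t\le3h). \tag{19}$$

### C.2 Bounding the error of the fitted controller

Take $\beta=1/20$ and the smallest permitted $N$. Choose $T$ to satisfy Theorem 1 and $T\ge C(d^2\bar n/\varepsilon+d^3\bar n)$. Since $\log\kappa=O(H\log\Lambda)$, this fits the stated budget.

By (14), with probability at least $0.95$ the final policy $\theta$ satisfies
$$\Delta(\theta)\le c_0\min\{1,d\varepsilon\},$$
where the absolute constant $c_0\le1/8$ can be made as small as we wish. By Lemma 7, the empirical state covariances of the extra batch are within a factor 2 of the true ones, with probability at least $0.95$. We work on both events.

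In the notation of Lemma 5, $D=\sum_i(\mu_i^{-1}-1+\log\mu_i)\le1/8$. This forces every $\mu_i$ into $[1/2,2]$. Also $\tau/\tau^\star\in[1/2,2]$. The covariances of $s_t$ under $\theta^\star$, under $\theta$ and in the extra batch are therefore within a factor 8 of one another.

Unrolling (15) for $h$ steps gives a matrix $M_t^\circ$ with
$$K_t^\circ\hat x_t=M_t^\circ z_t+K_t^\circ F_o^h\hat x_{t-h},$$
so $q_t(M_t^\circ)\le\vartheta$. Least squares is an orthogonal projection, applied to each output coordinate, and it fixes $M_t^\circ z_t$. Hence
$$\operatorname{avg}\|(M_t-M_t^\circ)z_t\|_{G_t^\star}^2\le\operatorname{avg}\|\hat K_ts_t-M_t^\circ z_t\|_{G_t^\star}^2 .$$
The covariance comparison and the triangle inequality give
$$q_t(M_t)\lesssim\mathbb E_\theta\|(\hat K_t-K_t^\star)s_t\|_{G_t^\star}^2+\vartheta .$$
Now apply (8), (19) and the convexity of $q$. We obtain $\|\hat M\|\le\operatorname{poly}$ and $q(\hat M)\lesssim\tau^\star\Delta(\theta)/h+\vartheta$. Since $\tau^\star d/h\le4j^\star$, a small enough $c_0$ yields
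$$q(\hat M)\le\min\Big\{\frac{\tau^\star}{32h},\ \frac{\varepsilon j^\star}4\Big\}. \tag{20}$$

### C.3 Stability and average cost

We finish with a small-gain argument. Define $\mathbf D\chi=\hat Mz-K_\infty\hat x$ and
$$\mathcal T_i=G^{1/2}\mathbf D\mathbf F^i\mathbf BG^{-1/2},\qquad\mathcal S_i=G^{1/2}\mathbf D\mathbf F^i\mathbf L\Sigma_e^{1/2}.$$
The definition of $Z$ gives
$$q(\hat M)=\tau^\star\sum_i\|\mathcal T_i\|_F^2+\sum_i\|\mathcal S_i\|_F^2 .$$
Use Cauchy–Schwarz for $i<2h$ and (17) for the remaining terms. By (20),
$$\sum_i\|\mathcal T_i\|\le\sqrt{2h\,q(\hat M)/\tau^\star}+\vartheta\le\tfrac12 .$$

Let $\mathcal T(\lambda)=\sum_i\mathcal T_i\lambda^{-i-1}$, and define $\mathcal S(\lambda)$ in the same way. For complex $|\lambda|\ge1$,
$$\det(\lambda I-\mathbf F-\mathbf B\mathbf D)=\det(\lambda I-\mathbf F)\det(I-\mathcal T(\lambda))\ne0 .$$
In the coordinates $(x_t-\hat x_t,\chi_t)$, the closed loop is block triangular, with stable diagonal blocks $F_o$ and $\mathbf F+\mathbf B\mathbf D$. The controller is therefore internally stabilizing.

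By completion of squares, its excess average cost is the stationary value of $\mathbb E\|v_t\|_G^2$. Up to a time shift, the transfer function from the whitened innovations to $G^{1/2}v_t$ is $(I-\mathcal T)^{-1}\mathcal S$. Parseval's identity and (20) bound the excess cost by
$$4\sum_i\|\mathcal S_i\|_F^2\le4q(\hat M)\le\varepsilon j^\star. \qquad∎$$
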